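# A SHORT PROOF OF THE EXACT ASYMPTOTICS OF MAXIMUM LIKELIHOOD REGULARIZED BY SYNTHETIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic regression can be stabilized by adding down-weighted synthetic or auxiliary data to the likelihood. Li and Huang (2024) used the convex Gaussian min-max theorem to describe the resulting estimator when the dimension is proportional to the sample size. We give a short, self-contained proof of their theorem. Their four scalar equations say that a typical Gaussian vector splits into two orthogonal parts of prescribed lengths. One covering inequality, applied to the column space of the design and to its orthogonal complement, turns these parts into matching lower and upper bounds on the objective, and the lower bound locates the estimator. No min-max problem or preliminary bound on the estimator is needed. The assumptions that the auxiliary data are not separable and that the equations have only one solution turn out to be unnecessary.

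*Keywords and phrases:* catalytic prior, logistic regression, exact asymptotics, random subspaces.

## 1. Introduction

When the number of covariates is comparable to the sample size, the maximum likelihood estimator in logistic regression is biased and may fail to exist (Sur and Candès, 2019; Candès and Sur, 2020). Catalytic priors (Huang et al., 2020) stabilize the fit with a second, synthetic sample. Power priors (Ibrahim and Chen, 2000) use data from a related study in the same way.

The main theorem of Li and Huang (2024), their Theorem 4.5, gives the limiting empirical distribution of the coordinates of the posterior mode under either prior. This paper gives a simpler proof of it.

### 1.1. *MAP estimation with auxiliary data*

Let $\rho(t)=\log(1+e^t)$ and $\ell(y,t)=\rho(t)-yt$. Given observations $(X_i,Y_i)_{i\le n}$, auxiliary data $(X_i^*,Y_i^*)_{i\le M}$ and a weight $\tau>0$, the maximum a posteriori (MAP) estimator $\widehat\beta_M$ minimizes

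$$
L(\beta)=\sum_{i=1}^n\ell(Y_i,X_i^\top\beta)+\frac{\tau}{M}\sum_{i=1}^M\ell(Y_i^*,X_i^{*\top}\beta),\qquad \beta\in\mathbb R^p. \tag{1}
$$

We set $\widehat\beta_M=0$ when $L$ does not have a unique minimizer.

### 1.2. *Our contribution*

A proof by the convex Gaussian min-max theorem (CGMT) has several stages. One confines the estimator to a compact set, passes to an auxiliary min-max problem, reduces that problem to a few scalars, and analyzes the limiting saddle point. One then repeats the comparison on restricted domains to locate the minimizer.

We start instead from a solution of the limiting equations and verify it directly. This has three benefits.

1. The equations are used only to compute five inner products. There is no saddle point to analyze and no minimum to exchange with a maximum.
2. The lower bound on $L$ holds on all of $\mathbb R^p$ at once and contains a quadratic remainder. It therefore gives the existence and boundedness of the estimator as well as its location.
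3. The one comparison inequality needed is proved here in a few lines, so the argument does not rest on the CGMT, Gordon's theorem or a state evolution theorem.

### 1.3. *Related literature*

Exact asymptotics for logistic regression were obtained by Sur and Candès (2019) with approximate message passing and by Salehi, Abbasi and Hassibi (2019) with the CGMT. Li and Huang (2024) extended the second approach to two signal directions, and we keep their decomposition of the design.

Sterzinger (2026) gives a detailed CGMT proof for a related estimator with two signal directions, carrying out all the stages listed above. He also argues that some localization steps in the two earlier CGMT papers are not established as written. Nothing below depends on those steps.

Our ingredients have the following sources.

- The comparison inequality (9) is a Gordon–Chevet inequality for Lipschitz functions; see Khaoulani (1992). We prove it by the interpolation that Chatterjee (2005) used for the Sudakov–Fernique inequality.
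- Proposition 3.3 is a finite-sample relative of the sharp Wasserstein bound of Montanari and Zhou (2022) for projections of a Gaussian point cloud, which they applied to max-margin classification.
- For a single sample, Koriyama and Bellec (2025) identify the limiting equations with the optimality conditions of a convex problem in $L^2$, in order to decide when they are solvable. Lemma 3.1 follows this view, and their constraint is a population version of our covering bound.
- Applying a one-sided comparison to a convex problem and to its dual is also the idea behind the CGMT (Thrampoulidis, Oymak and Hassibi, 2015).
- The final rotation argument is that of Zhao, Sur and Candès (2022, Lemma 2.1).

What we add is the way these are combined: the covering of two complementary subspaces by one set of typical vectors, and the deterministic argument of Appendix A.4.

### 1.4. *Organization and notation*

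Section 2 states the theorem, Section 3 sets out the four steps of the argument, and Section 4 discusses its scope. Appendix A contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm and $\chi_b$ for the point mass at $b$. For convex $F$, we let $\operatorname{Prox}_F(x)=\arg\min_z\{F(z)+\|z-x\|^2/2\}$. A function $\Psi$ is *pseudo-Lipschitz* if, for some constant $\Lambda$,

$$|\Psi(x)-\Psi(x')|\le\Lambda(1+\|x\|+\|x'\|)\|x-x'\|.$$

Li and Huang call such functions locally-Lipschitz.

We use two textbook facts about a standard Gaussian vector $g$. The first is integration by parts: $\mathbb E[g_jF(g)]=\mathbb E[\partial_jF(g)]$ when $F$ is smooth and $F$ and $\nabla F$ grow at most polynomially. The second is the Poincaré inequality in the form $\operatorname{Var}F(g)\le1$ for $1$-Lipschitz $F$ (Boucheron, Lugosi and Massart, 2013, Chapter 3).

## 2. Exact asymptotics in the linear regime

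Informally, $\widehat\beta_M$ behaves like a fixed combination of the two coefficient vectors plus isotropic Gaussian noise. The precise statement uses three conditions.

**CONDITION 1.** As $p\to\infty$, the ratios $\tau/n=\tau_0$, $M/n=m$ and $n/p=\delta$ are positive constants.

**CONDITION 2.** The $n+M$ data pairs are independent, all covariate vectors are $N(0,I_p)$, and

$$Y_i\mid X_i\sim\operatorname{Bern}(\rho'(X_i^\top\beta_0)),\qquad Y_i^*\mid X_i^*\sim\operatorname{Bern}(\rho'(X_i^{*\top}\beta_s)).$$

Moreover, $\|\beta_0\|\to\kappa_1>0$ and one of the following holds:

- (a) $\|\beta_s\|\to\kappa_2>0$ and $\langle\beta_0,\beta_s\rangle/(\|\beta_0\|\|\beta_s\|)\to\xi\in[0,1]$;
- (b) $\beta_s=0$, in which case we put $\kappa_2=\xi=0$.

**CONDITION 3.** The measures $p^{-1}\sum_j\chi_{\sqrt p\beta_{0,j}}$ converge weakly to a distribution $\Pi$ with second moment $\kappa_1^2$.

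Let $Z_1,Z_2,Z_3$ be independent standard normal variables. For unknowns $\alpha_1,\alpha_2\in\mathbb R$ and $\sigma,\gamma>0$, put $\gamma_0=\gamma\tau_0/m$ and

$$
\begin{gathered}
S_1=\kappa_1Z_1,\qquad S_2=\kappa_2\xi Z_1+\kappa_2\sqrt{1-\xi^2}\,Z_2,\\
W=\kappa_1\alpha_1Z_1+\kappa_2\alpha_2Z_2+\sigma Z_3,\qquad P_1=\operatorname{Prox}_{\gamma\rho}(W),\qquad P_2=\operatorname{Prox}_{\gamma_0\rho}(W).
\end{gathered}
$$

The system of Li and Huang (2024, equation (11)) is

$$
\begin{cases}
\dfrac{\sigma^2}{2\delta}=\mathbb E[\rho'(-S_1)(W-P_1)^2]+m\,\mathbb E[\rho'(-S_2)(W-P_2)^2],\\[2mm]
1-\dfrac1\delta+m=\mathbb E\left[\dfrac{2\rho'(-S_1)}{1+\gamma\rho''(P_1)}\right]+m\,\mathbb E\left[\dfrac{2\rho'(-S_2)}{1+\gamma_0\rho''(P_2)}\right],\\[3mm]
-\dfrac{\alpha_1}{2\delta}=\mathbb E[\rho''(-S_1)P_1]+m\xi\dfrac{\kappa_2}{\kappa_1}\,\mathbb E[\rho''(-S_2)P_2],\\[2mm]
-\dfrac{\alpha_2}{2\delta}=m\sqrt{1-\xi^2}\;\mathbb E[\rho''(-S_2)P_2].
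\end{cases}\tag{2}
$$

**THEOREM 2.1.** *Let Conditions 1 and 2 hold, and let $(\alpha_1,\alpha_2,\sigma,\gamma)$ solve (2). Define*

$$
\mu=\alpha_1\beta_0+\frac{\alpha_2}{\sqrt{1-\xi^2}}\Big(\beta_s-\xi\frac{\kappa_2}{\kappa_1}\beta_0\Big),
$$

*with the second term omitted if $\xi=1$. Let $\Psi:\mathbb R^2\to\mathbb R$ be pseudo-Lipschitz, or let $\Psi(x,b)=\mathbf 1\{|x/\sigma|\le t\}$ for a fixed $t>0$. Let $Z\sim N(0,1)$.*

*(i) With probability tending to one, $L$ has a unique minimizer.*

*(ii) We have*

$$
\frac1p\sum_{j=1}^p\Psi\big(\sqrt p(\widehat\beta_{M,j}-\mu_j),\sqrt p\beta_{0,j}\big)-\frac1p\sum_{j=1}^p\mathbb E\,\Psi(\sigma Z,\sqrt p\beta_{0,j})\xrightarrow{\mathbb P}0.
$$

*(iii) If Condition 3 also holds and $b\sim\Pi$ is independent of $Z$, then*

$$
\frac1p\sum_{j=1}^p\Psi\big(\sqrt p(\widehat\beta_{M,j}-\mu_j),\sqrt p\beta_{0,j}\big)\xrightarrow{\mathbb P}\mathbb E\,\Psi(\sigma Z,b).
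$$

**REMARK 1.** In case (a), part (iii) is Theorem 4.5 of Li and Huang (2024), including the case $\xi=1$. We do not use their assumptions that $\tau_0<1$, that $\delta>1$, that the solution of (2) is unique, or that the auxiliary data are not separable.

Case (b) gives their Theorem 4.3. Since $\rho'(0)=1/2$ and $m\gamma_0=\gamma\tau_0$, the first three equations become their system (6). The fourth only defines $\alpha_2$, which then enters neither $W$ nor $\mu$.

**REMARK 2.** Condition 7 of Li and Huang does not say explicitly that the second moment of $\Pi$ equals $\kappa_1^2$. It must be read this way, because that equality is exactly the conclusion (iii) for $\Psi(x,b)=b^2$. Part (ii) holds without it.

## 3. Geometry of the limiting equations

From now on we assume Conditions 1 and 2 and fix a solution of (2). Set

$$N=n+M,\qquad \omega=\frac pN=\frac1{\delta(1+m)},\qquad a_*=(\kappa_1\alpha_1,\kappa_2\alpha_2),\qquad \theta_*=(a_*,\sigma).$$

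### 3.1. *The equations as an orthogonal decomposition*

We first describe a randomly chosen row of the combined data. Let $K\in\{1,2\}$ be independent of $\mathbf Z=(Z_1,Z_2,Z_3)$, with $\mathbb P(K=1)=1/(1+m)$. Let $C=1$ if $K=1$ and $C=\tau_0/m$ if $K=2$. Given $(\mathbf Z,K)$, let $Y\sim\operatorname{Bern}(\rho'(S_K))$. Define

$$T=\operatorname{Prox}_{\gamma C\ell(Y,\cdot)}(W),\qquad Q=\frac{W-T}{\sigma}=\frac{\gamma}{\sigma}\,C\,(\rho'(T)-Y),\qquad V=Z_3-Q.$$

Thus $T=a_{*1}Z_1+a_{*2}Z_2+\sigma V$. For $\theta=(a,r)\in\mathbb R^2\times\mathbb R$, let

$$\Phi(\theta)=\mathbb E\big[C\,\ell(Y,a_1Z_1+a_2Z_2+rV)\big],\qquad \Phi_*=\Phi(\theta_*).$$

**LEMMA 3.1.** *We have $\omega<1$ and*

$$\mathbb E[Z_1Q]=\mathbb E[Z_2Q]=\mathbb E[VQ]=0,\qquad \mathbb E Q^2=\omega,\qquad \mathbb EV^2=1-\omega.$$

*Moreover, $\theta_*$ is the unique minimizer of $\Phi$.*

### 3.2. *Typical vectors*

Stack the two samples into a design $\mathbb X\in\mathbb R^{N\times p}$ and a response $y\in\{0,1\}^N$. Let $c_i\in\{1,\tau_0/m\}$ be the weight of row $i$ in (1), and let $\bar c=\max_ic_i$. Then

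$$L(\beta)=f(\mathbb X\beta),\qquad f(x)=\sum_{i=1}^Nc_i\,\ell(y_i,x_i).$$

The function $f$ is strictly convex, and $0<\|\nabla f\|\le\bar c\sqrt N$ everywhere.

Let $e_1=\beta_0/\|\beta_0\|$. Choose a unit vector $e_2\perp e_1$ with $\beta_s\in\operatorname{span}(e_1,e_2)$ and $\langle\beta_s,e_2\rangle\ge0$. Complete $B=(e_1,e_2)$ to an orthogonal matrix $(B,B_\perp)$, and put

$$U=\mathbb XB,\qquad G=\mathbb XB_\perp.$$

Then $G$ is an $N\times(p-2)$ standard Gaussian matrix independent of $(U,y)$.

We split every $g\in\mathbb R^N$ as we split $Z_3$, by setting

$$z=\operatorname{Prox}_{\gamma f}(Ua_*+\sigma g),\qquad q=\frac\gamma\sigma\nabla f(z),\qquad v=g-q. \tag{3}$$

The first-order condition for the proximal map gives $z=Ua_*+\sigma v$. Let $A(\varepsilon)$ be the set of $g$ such that

$$
\begin{aligned}
&\|U^\top q\|+|\langle v,q\rangle|+\big|\|q\|^2-p\big|+\big|\|v\|^2-(N-p)\big|\\
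&\qquad+\sup_{\|(a,r)-\theta_*\|\le1}\big|f(Ua+rv)-N\Phi(a,r)\big|\le\varepsilon N.
\end{aligned}\tag{4}
$$

This set is closed and depends on the data only through $(U,y)$.

**LEMMA 3.2.** *There are constants $\varepsilon_N\to0$ such that, with probability tending to one, $A(\varepsilon_N)$ has standard Gaussian measure at least $1/2$.*

### 3.3. *A covering inequality*

If the unit vector $u$ depends on $G$, then $Gu$ need not be typical. The next result bounds its distance from the typical vectors. The constant $1$ in front of $\sqrt d$ is essential.

**PROPOSITION 3.3.** *Let $\Gamma$ be an $N\times d$ standard Gaussian matrix, and let $A\subset\mathbb R^N$ be a fixed closed set of standard Gaussian measure at least $1/2$. For every $t>0$, with probability at least $1-t^{-2}$,*

$$\max_{\|u\|=1}\operatorname{dist}(\Gamma u,A)\le\sqrt d+\sqrt2+t.$$

### 3.4. *Locating the estimator*

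For $\beta\in\mathbb R^p$, write $\theta(\beta)=(B^\top\beta,\|B_\perp^\top\beta\|)$.

**PROPOSITION 3.4.** *With probability tending to one, $L$ has a unique minimizer. Moreover, $\theta(\widehat\beta_M)\xrightarrow{\mathbb P}\theta_*$.*

The idea is as follows, ignoring lower-order terms. Each $Gu$ lies in the ball of radius $\sqrt p=\|q\|$ around some typical $g=v+q$. Since $v\perp q$, this ball lies on one side of the hyperplane $q^\perp$ and touches it only at $v$. As $q$ is a positive multiple of $\nabla f(z)$, convexity gives $L\ge N\Phi_*$, and near-equality forces $Gu\approx v$.

The same picture with $v$ and $q$ exchanged applies to $\ker G^\top$, which contains the gradient of $f$ at the fitted values. It gives $\min L\le N\Phi_*$. What remains is the three-dimensional convex function $\Phi$, whose minimizer is known. Rotation invariance then yields Theorem 2.1.

## 4. Discussion

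The proof gives each equation in (2) a geometric meaning. The first two make $v$ and $q$ orthogonal, with $\|q\|$ and $\|v\|$ equal to the covering radii for the column space of $G$ and for its complement. The last two then make $q$ orthogonal to the signal columns $U$.

Like Li and Huang, we assume that (2) has a solution and that the design is Gaussian. We do not address their conjecture on infinitely many synthetic samples.

## APPENDIX A: PROOFS

### A.1. *Proof of Lemma 3.1*

The map $(\mathbf Z,Y,K)\mapsto(-\mathbf Z,1-Y,K)$ preserves the joint law. It changes the sign of $T$, because $\ell(1-y,-t)=\ell(y,t)$. On $\{Y=0\}$ we have $T=P_K$. Hence, for every even function $\phi$ of polynomial growth,

$$\mathbb E\,\phi(\mathbf Z,T)=2\,\mathbb E[\rho'(-S_K)\,\phi(\mathbf Z,P_K)]. \tag{5}$$

Let $P_K'=1/(1+\gamma C\rho''(P_K))$ be the derivative of $P_K$ with respect to $W$. Divide the equations (2) by $1+m$, and multiply the last two by $\kappa_1$ and $\kappa_2$ respectively. Using (5) in the first, we obtain

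$$\mathbb E(W-T)^2=\sigma^2\omega, \tag{6}$$

$$2\,\mathbb E[\rho'(-S_K)P_K']=1-\omega, \tag{7}$$

$$-2\,\mathbb E\Big[\frac{\partial S_K}{\partial Z_j}\,\rho''(-S_K)P_K\Big]=\omega a_{*j},\qquad j=1,2. \tag{8}$$

Equation (6) says that $\mathbb EQ^2=\omega$, and (7) shows that $\omega<1$. By (5), integration by parts, (7) and (8),

$$\mathbb E[Z_3T]=\sigma(1-\omega),\qquad \mathbb E[Z_jT]=\omega a_{*j}+(1-\omega)a_{*j}=\mathbb E[Z_jW]\quad(j=1,2).$$

Therefore $\mathbb E[Z_3Q]=\omega$ and $\mathbb E[Z_1Q]=\mathbb E[Z_2Q]=0$. Since $V=Z_3-Q$, it follows that $\mathbb E[VQ]=0$ and $\mathbb EV^2=1-\omega$.

Given $(Z_1,Z_2,K,Y)$, the variable $Z_3$ is standard normal and $V$ is a strictly increasing function of it. So $Z_1,Z_2,V$ are linearly independent, and $\Phi$ is strictly convex. Finally, $\nabla\Phi(\theta_*)=(\sigma/\gamma)\,\mathbb E[Q\,(Z_1,Z_2,V)]=0$. ∎

### A.2. *Proof of Lemma 3.2*

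Let $g\sim N(0,I_N)$ be independent of the data. Within sample $k\in\{1,2\}$, the triples $(U_i,g_i,y_i)$ are i.i.d. Their density with respect to the product of standard Gaussian measure on $\mathbb R^3$ and counting measure is at most $1$. It converges pointwise to the density of $(\mathbf Z,Y)$ given $K=k$, because

$$B^\top\beta_0\to(\kappa_1,0),\qquad B^\top\beta_s\to\big(\kappa_2\xi,\ \kappa_2\sqrt{1-\xi^2}\big).$$

The pair $(v_i,q_i)$ is the same function of $(U_i,g_i,y_i)$ as $(V,Q)$ is of $(\mathbf Z,Y)$ on $\{K=k\}$, and this function grows at most linearly. Dominated convergence, Chebyshev's inequality and Lemma 3.1 now show that the first four terms of (4) are $o_{\mathbb P}(N)$. They also show that $f(Ua+rv)/N\to\Phi(a,r)$ in probability for each fixed $(a,r)$.

The function $\Phi$ is Lipschitz, and $(a,r)\mapsto f(Ua+rv)/N$ has Lipschitz constant at most $\bar c\,\|(U,v)\|_{\mathrm F}/\sqrt N=O_{\mathbb P}(1)$. A finite net therefore shows that the supremum in (4) is $o_{\mathbb P}(N)$ as well.

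Hence $\mathbb P(g\notin A(\varepsilon_N))\to0$ if $\varepsilon_N\to0$ slowly enough. Apply Markov's inequality to $\mathbb P(g\notin A(\varepsilon_N)\mid U,y)$. ∎

### A.3. *Proof of Proposition 3.3*

Let $g\sim N(0,I_N)$ and $h\sim N(0,I_d)$, with $\Gamma,g,h$ independent. We first show that every $1$-Lipschitz $F:\mathbb R^N\to\mathbb R$ satisfies

$$\mathbb E\max_{\|u\|=1}F(\Gamma u)\le\mathbb EF(g)+\sqrt d. \tag{9}$$

Convolving with a narrow Gaussian density, we may assume that $F$ is smooth with bounded second derivatives. By monotone convergence, it suffices to take the maximum over finitely many unit vectors $u_1,\dots,u_J$. For $\lambda>0$ and $s\in[0,1]$, put

$$x_j=\sqrt s\,\Gamma u_j+\sqrt{1-s}\,g,\qquad H_j=F(x_j)+\sqrt{1-s}\,\langle h,u_j\rangle,\qquad \varphi(s)=\frac1\lambda\,\mathbb E\log\sum_je^{\lambda H_j}.$$

Write $\pi_j=e^{\lambda H_j}/\sum_ke^{\lambda H_k}$ and $D_j=\nabla F(x_j)$. For $0<s<1$,

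$$2\varphi'(s)=\mathbb E\sum_j\pi_j\left[\frac{\langle D_j,\Gamma u_j\rangle}{\sqrt s}-\frac{\langle D_j,g\rangle}{\sqrt{1-s}}-\frac{\langle h,u_j\rangle}{\sqrt{1-s}}\right]=:I_1-I_2-I_3.$$

Integrate by parts in $\Gamma$, $g$ and $h$ respectively, using $\partial\pi_j=\lambda\sum_k\pi_j\pi_k(\partial H_j-\partial H_k)$. With $\Delta$ the Laplacian, this gives

$$
\begin{aligned}
I_1&=\mathbb E\sum_j\pi_j\Delta F(x_j)+\lambda\,\mathbb E\sum_{j,k}\pi_j\pi_k\big(\|D_j\|^2-\langle D_j,D_k\rangle\langle u_j,u_k\rangle\big),\\
I_2&=\mathbb E\sum_j\pi_j\Delta F(x_j)+\lambda\,\mathbb E\sum_{j,k}\pi_j\pi_k\big(\|D_j\|^2-\langle D_j,D_k\rangle\big),\\
I_3&=\lambda\,\mathbb E\sum_{j,k}\pi_j\pi_k\big(1-\langle u_j,u_k\rangle\big).
\end{aligned}
$$

Since $\|D_j\|\le1$,

$$2\varphi'(s)=-\lambda\,\mathbb E\sum_{j,k}\pi_j\pi_k\big(1-\langle u_j,u_k\rangle\big)\big(1-\langle D_j,D_k\rangle\big)\le0.$$

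Thus

$$\mathbb E\max_jF(\Gamma u_j)\le\varphi(1)\le\varphi(0)\le\mathbb EF(g)+\mathbb E\|h\|+\lambda^{-1}\log J.$$

Letting $\lambda\to\infty$ proves (9).

Now take $F=\operatorname{dist}(\cdot,A)$. It vanishes on $A$, so $(\mathbb EF(g))^2/2\le\operatorname{Var}F(g)\le1$. By (9), the variable $\max_uF(\Gamma u)$ has mean at most $\sqrt d+\sqrt2$. It is a $1$-Lipschitz function of the entries of $\Gamma$, so its variance is at most $1$. Chebyshev's inequality completes the proof. ∎

### A.4. *Proof of Proposition 3.4*

Condition on $(U,y)$ and let $A=A(\varepsilon_N)$ be as in Lemma 3.2. The subspace $\ker G^\top$ has the same law as the range of an $N\times(N-p+2)$ standard Gaussian matrix, since both are uniformly distributed. Apply Proposition 3.3 with $t=N^{1/4}$ to $G$ and to that matrix. We obtain events $\Omega_N$ of probability tending to one on which the following hold, with nonrandom $o(N)$ terms.

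- **(P)** For every unit vector $u\in\mathbb R^{p-2}$, there is $g\in A$ with $\|Gu-g\|^2\le p+o(N)$.
- **(D)** For every nonzero $\psi\in\ker G^\top$, there are $s>0$ and $g\in A$ with $\|s\psi-g\|^2\le N-p+o(N)$.

In each case, let $z,q,v$ be attached to that $g$ by (3). For every $x\in\mathbb R^N$,

$$\|x-g\|^2=\|x-v\|^2-2\langle q,x\rangle+2\langle q,v\rangle+\|q\|^2,$$

and the same identity holds with $v$ and $q$ exchanged. By (4), the bounds (P) and (D) therefore give, respectively,

$$\|Gu-v\|^2\le2\langle q,Gu\rangle+o(N), \tag{10}$$

$$\|s\psi-q\|^2\le2s\langle v,\psi\rangle+o(N). \tag{11}$$

Also by (4), every $g\in A$ satisfies $\|g\|^2=N+o(N)$ and $f(z)=N\Phi_*+o(N)$.

The rest of the proof is deterministic. Fix an arbitrary sequence of data sets, one from each $\Omega_N$. It suffices to show that, along this sequence, $L$ eventually has a unique minimizer and $\theta(\widehat\beta_M)\to\theta_*$.

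**Step 1: any minimizer $\beta$ of $L$ satisfies $L(\beta)\le N\Phi_*+o(N)$.**

The vector $\psi=\nabla f(\mathbb X\beta)$ is nonzero and satisfies $\mathbb X^\top\psi=0$. Hence $U^\top\psi=0$ and $G^\top\psi=0$. Take $s$ and $g$ from (D). Then

$$s\,\bar c\sqrt N\ge\|s\psi\|\ge\|g\|-\|s\psi-g\|\ge\big(1-\sqrt{1-\omega}-o(1)\big)\sqrt N.$$

So $s$ is bounded away from zero, and (11) gives $\langle v,\psi\rangle\ge-o(N)$. By convexity and $z=Ua_*+\sigma v$,

$$L(\beta)\le f(z)-\langle\psi,z-\mathbb X\beta\rangle=f(z)-\sigma\langle\psi,v\rangle\le N\Phi_*+o(N).$$

**Step 2: we have $\theta(\beta)\to\theta_*$ for any sequence, or subsequence, of vectors $\beta$ such that**

$$L(\beta)\le N\Phi_*+o(N)(1+\|\beta\|). \tag{12}$$

Write $\theta=(a,r)=\theta(\beta)$ and $\nu=1+\|\beta\|=1+\|\theta\|$. Then $\mathbb X\beta=Ua+rGu$ for some unit vector $u$. Take $g$ from (P). By convexity, (4) and (10),

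$$
\begin{aligned}
L(\beta)&\ge f(z)+\frac\sigma\gamma\big\langle q,\;U(a-a_*)+rGu-\sigma v\big\rangle\\
&\ge N\Phi_*+\frac{\sigma r}{2\gamma}\|Gu-v\|^2-o(N)\,\nu.
\end{aligned}
$$

Comparing with (12) gives $r\|Gu-v\|^2\le o(N)\nu$. Since $0\le r\le\nu$, it follows that $\|rGu-rv\|\le o(\sqrt N)\nu$.

Define the convex function $\Phi_N(a',r')=f(Ua'+r'v)/N$ on $\mathbb R^3$. As $f$ is $\bar c\sqrt N$-Lipschitz,

$$\Phi_N(\theta)\le L(\beta)/N+o(1)\nu\le\Phi_N(\theta_*)+o(1)\nu. \tag{13}$$

Fix $\eta\in(0,1]$. By Lemma 3.1 and compactness, there is $\zeta>0$ such that $\Phi\ge\Phi_*+2\zeta$ on the sphere of radius $\eta$ around $\theta_*$. By (4), we have $\Phi_N\ge\Phi_N(\theta_*)+\zeta$ on this sphere for large $N$.

If $\|\theta-\theta_*\|\ge\eta$, then convexity and (13) give

$$\frac\zeta\eta\,\|\theta-\theta_*\|\le\Phi_N(\theta)-\Phi_N(\theta_*)\le o(1)\Big(1+\frac{1+\|\theta_*\|}{\eta}\Big)\|\theta-\theta_*\|.$$

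This is impossible for large $N$, so $\theta\to\theta_*$.

**Step 3: conclusion.**

Suppose that $\{L\le L(0)\}$ were unbounded along a subsequence. Choose $\beta$ in this set with $\|\beta\|\to\infty$. Since $L(0)=O(N)$, these vectors satisfy (12). Step 2 then gives $\|\beta\|\to\|\theta_*\|$, a contradiction.

So the set is eventually bounded. Hence $L$ has a minimizer and $\mathbb X$ is injective, and strict convexity of $f$ makes the minimizer unique. It satisfies (12) by Step 1, so Step 2 gives $\theta(\widehat\beta_M)\to\theta_*$. ∎

### A.5. *Proof of Theorem 2.1*

Part (i) is contained in Proposition 3.4. Write $(\hat a,\hat r)=\theta(\widehat\beta_M)$.

For an orthogonal matrix $O$, replacing $G$ by $GO$ preserves the law of the data, fixes $(\hat a,\hat r)$, and multiplies $B_\perp^\top\widehat\beta_M$ by $O^\top$. Consequently,

$$\widehat\beta_M\overset{d}{=}B\hat a+\hat r\,\frac{h_\perp}{\|h_\perp\|},\qquad h_\perp=B_\perp B_\perp^\top h,$$

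where $h\sim N(0,I_p)$ is independent of $(\hat a,\hat r)$. Parts (ii) and (iii) concern only the law of $\widehat\beta_M$, so we may work with this representation.

We have $\|h-h_\perp\|=O_{\mathbb P}(1)$ and $\|h_\perp\|/\sqrt p\xrightarrow{\mathbb P}1$. The limits of $B^\top\beta_0$ and $B^\top\beta_s$ in Appendix A.2 give $\|\mu-Ba_*\|\to0$. When $\xi=1$, this uses that the last equation of (2) forces $\alpha_2=0$. By Proposition 3.4, the vector $x=\sqrt p(\widehat\beta_M-\mu)$ therefore satisfies

$$\|x-\sigma h\|=o_{\mathbb P}(\sqrt p).$$

Let $\Psi$ be pseudo-Lipschitz and put $b_j=\sqrt p\beta_{0,j}$. By the Cauchy–Schwarz inequality,

$$\frac1p\sum_j|\Psi(x_j,b_j)-\Psi(\sigma h_j,b_j)|\le\frac\Lambda p\big(\sqrt p+\|x\|+\sigma\|h\|+2\sqrt p\,\|\beta_0\|\big)\|x-\sigma h\|\xrightarrow{\mathbb P}0.$$

The variables $\Psi(\sigma h_j,b_j)$ are independent, and their variances are at most

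$$\mathbb E\big(\Psi(\sigma h_j,b_j)-\Psi(0,b_j)\big)^2=O(1+b_j^2).$$

Their average thus has variance $O(1/p)$, which proves (ii) for pseudo-Lipschitz $\Psi$.

The indicator $\mathbf 1\{|x/\sigma|\le t\}$ lies between two Lipschitz functions of $x$ whose expectations at $\sigma Z$ are arbitrarily close. So (ii) holds for it too.

Finally, the function $b\mapsto\mathbb E\Psi(\sigma Z,b)$ is continuous and $O(1+b^2)$. Under Condition 3, the measures $p^{-1}\sum_j\chi_{b_j}$ converge weakly to $\Pi$, and their second moments converge to that of $\Pi$. The function is therefore uniformly integrable under these measures, so its integrals converge. Hence (iii) follows from (ii). ∎

## REFERENCES

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

CANDÈS, E. J. and SUR, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48** 27–42.

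CHATTERJEE, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

HUANG, D., STEIN, N., RUBIN, D. B. and KOU, S. (2020). Catalytic prior distributions with application to generalized linear models. *Proc. Natl. Acad. Sci. USA* **117** 12004–12010.

IBRAHIM, J. G. and CHEN, M.-H. (2000). Power prior distributions for regression models. *Statist. Sci.* **15** 46–60.

KHAOULANI, B. (1992). A Gordon–Chevet type inequality. arXiv:math/9201231.

KORIYAMA, T. and BELLEC, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. In *International Conference on Machine Learning*, PMLR **267**. arXiv:2501.03163.

LI, W. and HUANG, D. (2024). Using synthetic data to regularize maximum likelihood estimation. arXiv:2407.04194. Later retitled *Regularization using synthetic data for high-dimensional inference*. Our numbering refers to the version with the original title.

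MONTANARI, A. and ZHOU, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

SALEHI, F., ABBASI, E. and HASSIBI, B. (2019). The impact of regularization on high-dimensional logistic regression. *Advances in Neural Information Processing Systems* **32**.

STERZINGER, P. (2026). Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.

SUR, P. and CANDÈS, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116** 14516–14525.

THRAMPOULIDIS, C., OYMAK, S. and HASSIBI, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory* 1683–1709. PMLR.

ZHAO, Q., SUR, P. and CANDÈS, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* **28** 1835–1861.
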